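# How Large Must a Deep Prior Ensemble Be? An Inverse-Square Law for Nonconvex Image Enhancement

Claude

*Autonomous unpublished manuscript*

**Abstract**—The deep prior ensemble (DPE) of Liu, Ma, Wang and Zhang selects among ten trained networks to steer a nonconvex image energy away from poor critical points. We ask how many networks such a selection needs. Suppose that, for every observation, at least one of $m$ continuous networks must come within $\varepsilon$ per pixel of the global minimum energy. We prove that $O(\varepsilon^{-2})$ ReLU networks suffice for every local energy, whatever the image size. We also prove that order $\varepsilon^{-2}/\log^{11}(1/\varepsilon)$ networks are necessary for the simplest DPE energy, an identity fidelity with a Student-t gradient prior, throughout a range of fixed parameters. The lower bound uses only continuity, so no amount of depth, width or training removes it.

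## I. Introduction

Deblurring, interpolation, super-resolution and haze removal are commonly posed as minimizing a fidelity term plus an edge-preserving prior. Such priors are often nonconvex, so the best restoration can jump when the observation changes slightly. A neural network is continuous and cannot follow these jumps. An ensemble can, because its selected member may change.

DPE [1] keeps ten networks and argues that their learned directions avoid unwanted local minima. Its theory addresses convergence to a critical point, but not the energy of that point or the number of networks. This leads to our question: *how many networks guarantee that one of them is always nearly globally optimal?*

### A. Related Work

*1) Convergent Learned Propagations:* DPE builds on the descent theory of Attouch, Bolte and Svaiter [2]. Later work safeguards learned steps [3] or learned metrics [4]. These results concern convergence and give no ensemble size for a nonconvex energy. Training several predictors so that the best one is good is known as multiple choice learning [5]. We study a worst-case version of that objective.

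*2) Topological Limits on Continuous Solvers:* Smale [6] bounded the number of branches of an algorithm by counting the continuous pieces that a solution map needs. Related arguments give list sizes for replicable learning [7], [8], such as $d+1$ for estimating $d$ coin biases. These counts grow with the dimension. They do not describe a fixed ensemble on a growing image, with the error measured per pixel.

*3) Lattice Energies:* Cutting a planar problem into blocks is a standard approximation device [9]. In the other direction, planar spin models with fields can encode circuits [10], [11]. The competition between bulk fields and domain walls is the subject of the Imry–Ma argument [12].

### B. Our Contributions

To our knowledge, the trade-off between ensemble size and energy per pixel has not been determined before. We obtain the following results.

1. For every local energy and every image size, $m$ networks achieve a gap of $O(m^{-1/2})$ per pixel.
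2. For the DPE energy with identity fidelity and suitable fixed parameters, any $m$ continuous networks leave a gap of order at least $m^{-1/2}(\log 2m)^{-11/2}$. The exponent $1/2$ is therefore sharp.
3. The lower bound survives infinitely many continuous descent stages. It also bounds the number of stages when the network may be reselected at each one.

Section II defines the gap and constructs the ensemble. Section III states and discusses the results, and Section IV concludes. All proofs are in the Appendix.

## II. The Proposed Framework

### A. Local Energies for Image Enhancement

Images live on the periodic $n\times n$ grid, with $d=n^2$ pixels. The image $x$ and the observation $y$ belong to $\Omega=[0,1]^d$. The DPE energy is

$$\Psi(x;y)=\|\mathcal Ax-y\|^2+\lambda\sum_{p\sim p'}\log\big(1+\theta(x_p-x_{p'})^2\big),\tag{1}$$

where the sum runs over grid edges. The potential is printed without the square in [1]. We use the differentiable Student-t form of Fields of Experts [13], which [1] cites for it.

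**Condition 1 (Locality).** We have $\Psi(x;y)=\sum_p\psi_p(x;y_p)$. Each $\psi_p$ is continuous, takes values in $[0,\kappa]$, and depends on $x$ only in the $(2r+1)\times(2r+1)$ window centered at $p$, where $r\ge1$.

All five tasks in [1] satisfy this condition with $\kappa=1+2\lambda\log(1+\theta)$, provided the kernels are nonnegative, normalized and of radius at most $r$. Haze removal and underwater enhancement use $\mathcal A=I$.

### B. The Ensemble Gap

An *ensemble* is a list of continuous maps $F_1,\dots,F_m:\Omega\to\Omega$. A member may be a single network or a whole propagation with a fixed schedule. The best achievable gap per pixel is

$$\Gamma_m(n)=\inf_{F_1,\dots,F_m}\ \max_{y\in\Omega}\ \min_{j\le m}\ \frac{\Psi(F_j(y);y)-\min_{x\in\Omega}\Psi(x;y)}{d}.$$

Selecting the best member requires only $m$ evaluations of $\Psi$.

### C. The Staggered Ensemble

Put $\ell=\lceil\sqrt m\rceil$ and choose a small $\delta$ with $1/\delta$ an integer. The construction has three building-blocks.

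*1) Block Tables:* If $n\ge\ell$, cut the image into rectangles $Q$ with side lengths in $[\ell,2\ell)$. Let $\Psi_Q$ be the sum of the terms whose windows lie inside $Q$ without wrapping. If $n<\ell$, use a single block and $\Psi_Q=\Psi$. For each $v\in\{0,\dots,1/\delta\}^Q$, store a minimizer $X_Q(v)$ of $\Psi_Q(\cdot;\delta v)$.

*2) Staggered Rounding:* Member $j$ uses the continuous staircase

$$\rho_j(t)=\lfloor t\rfloor+\min\{1,(m\{t\}-j+1)_+\},$$

where $\{t\}$ is the fractional part. For each $t$, at most one of $\rho_1(t),\dots,\rho_m(t)$ is not an integer. This staggering goes back to Kolmogorov and Ostrand [14].

*3) Raster Sweep:* For $t\in[0,1)$, put $v_j(t)=\big(\lfloor\rho_j(y_p/\delta)+t\rfloor\big)_{p\in Q}$. Number the pixels of $Q$ row by row and define

$$[F_j(y)]_i=|Q|\int_{(i-1)/|Q|}^{i/|Q|}[X_Q(v_j(t))]_i\,dt.\tag{2}$$

A member thus passes from one table entry to another by moving a seam across the block, as in the sweepouts of min–max geometry [15]. Averaging the two entries could raise the energy at every pixel, whereas a seam affects only a few rows.

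## III. Theoretical Analysis and Discussions

### A. Ensemble Gap Analysis

**Theorem 1.** *Under Condition 1, for all $m$ and $n$,*

$$\Gamma_m(n)\le 40\,r\kappa/\sqrt m.$$

*The maps (2) are ReLU networks and achieve this bound up to a term that vanishes as $\delta\to0$.*

For the lower bound, we build a region with more than $m$ competing restorations, separated by long domain walls. We then choose an observation that rewards a restoration which no member outputs. Two propositions prepare this argument.

Let $L=2^k$ with $L^2\ge4m$, and consider an $L\times L$ square of *cells*. For a set $A$ of cells, $\partial A$ is the set of adjacent pairs in the square with exactly one cell in $A$. The two coordinates of a cell $i$ have binary digits $i^1,\dots,i^{2k}$. The Walsh patterns are

$$\chi_a(i)=(-1)^{a_1i^1+\dots+a_{2k}i^{2k}},\qquad a\in\{0,1\}^{2k}.$$

Let $Z$ be the set of vectors $(z_a)$ with entries in $[0,1]$ and at most $m$ nonzero entries.

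**Proposition 1.** *There is a continuous map $H:Z\to[-1,1]^{L\times L}$ such that every $h=H(z)$ satisfies:*

*(a) $\max_a|\langle h,\chi_a\rangle|\ge L/\sqrt{2k+2}$.*

*(b) $\big|\sum_{i\in A}h_i\chi_a(i)\big|\le(k+2)|\partial A|$ whenever $|A|\le\frac78L^2$ or $z_a=1$.*

Next, consider an induced subgraph of the triangular lattice, and call its maximal cliques *clauses*. A binary assignment $s$ *satisfies* a clause if exactly one site of the clause has value 1.

**Proposition 2.** *There is an induced subgraph $\mathcal C$ of maximum degree three, contained in a ball of radius $O(k^2L)$, whose clauses are edge-disjoint edges and triangles. It has one output site $o_i$ per cell, and the outputs $\sigma_i=1-2s_{o_i}$ obey the following.*

*(a) Each pattern $\pm\chi_a$ is the output of an assignment satisfying all clauses.*

*(b) If $s$ violates $N$ clauses, then at most $2N$ cells can be removed so that $\sigma$ agrees with some $\pm\chi_a$ on each remaining connected component.*

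*(c) For $1\le j\le k+1$, the sites of $\mathcal C$ in any ball of radius $j$ lie in a connected union of clauses of diameter $O(j)$ whose only cycle, if any, is one triangle.*

*The implied constants are absolute.*

**Theorem 2.** *For every $\mu>4$ there are $\theta_0,c,C>0$ with the following property. Consider (1) with $\mathcal A=I$, $\theta\ge\theta_0$ and $\lambda\theta=\mu$. For every $m\ge1$ and every multiple $n$ of 12 with $n\ge C\sqrt m\log^2(2m)$,*

$$\Gamma_m(n)\ge\frac{c}{\theta^2\sqrt m\,(\log 2m)^{11/2}}.$$

The parameters $\lambda$ and $\theta$ do not depend on $m$ or $n$. Large $\theta$ means that the edge threshold of the prior is small compared with the gray range.

**Corollary 1.** *Fix an energy as in Theorem 2.*

1. *The least $m=m(\varepsilon)$ with $\sup_n\Gamma_m(n)\le\varepsilon$ satisfies, for small $\varepsilon$,*
$$c'\varepsilon^{-2}/\log^{11}(1/\varepsilon)\le m(\varepsilon)\le C'\varepsilon^{-2}.$$
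2. *Consider $m$ infinite propagations in $\Omega$ whose iterates are continuous in $y$ and whose energies are nonincreasing. For some observation, every iterate of every propagation has gap at least $\Gamma_m(n)$ per pixel.*
3. *Suppose DPE runs $T$ stages with fixed proximal parameters. At each stage it chooses, by any rule, one of $M$ networks and between 1 and $t_{\max}$ prior projections. If it guarantees gap $\varepsilon$ for all observations and image sizes, then*
$$T\log(Mt_{\max})\ge(2-o(1))\log(1/\varepsilon).$$

### B. Relationships with Existing Approaches

*1) Convex and One-Dimensional Models:* If $\mathcal A=I$ and $\lambda\theta<1$, then (1) is strongly convex and $\Gamma_1(n)=0$. For a one-dimensional signal with free ends, the proof of Theorem 1 with a single block gives the faster bound $3(2r+1)\kappa/m$. The exponent $1/2$ therefore needs both nonconvexity and the second image dimension.

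*2) Trained Ensembles:* The theorems describe worst-case scaling in $m$ and do not predict benchmark performance. The networks in Theorem 1 can be exponentially large in $m$. The hard observations in Theorem 2 are small perturbations of one periodic texture, and its constant is small. Real-valued observations, such as transmission estimates, are essential, since any map on a finite set extends continuously.

## IV. Conclusions

An energy gap of $\varepsilon$ per pixel requires $\varepsilon^{-2+o(1)}$ continuous networks in the worst case, and that many suffice at every image size. The exponent is attained by the simplest energy used in DPE. We have not determined the exact logarithmic factor, or the rate for nonconvex parameters outside the range of Theorem 2.

## Appendix: Proofs of the Theoretical Results

### A. Preliminaries

We use three standard facts.

- A continuous self-map of a nonempty compact convex subset of a Euclidean space has a fixed point (Brouwer).
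- Suppose a union of faces of a convex polytope contains all faces of dimension at most $m$. Then every continuous map into it from a sphere of dimension less than $m$ extends to the ball. This follows from cellular approximation [16, Section 4.1].
- Every continuous piecewise affine function with finitely many pieces is a ReLU network [17].

### B. Proof of Theorem 1

Put $z_p=\rho_j(y_p/\delta)$. The set of $t$ with $v_j(t)=v$ is the interval $\bigcap_p[v_p-z_p,v_p+1-z_p)$. The length of its intersection with a fixed interval is continuous and piecewise affine in $y$. Hence so is $F_j$, and its values lie in $\Omega$.

Fix $y$ and a block $Q$, and let $x^*$ minimize $\Psi_Q(\cdot;y)$. Each $\delta v_j(t)$ is within $\delta$ of $y$ in every coordinate of $Q$. By uniform continuity, every table entry used in (2) is therefore $o(1)$-optimal for $\Psi_Q(\cdot;y)$ as $\delta\to0$, uniformly in $y$.

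Let $N_j(Q)$ count the pixels of $Q$ with nonintegral $z_p$. The function $v_j(t)$ has at most $N_j(Q)$ jumps. Staggering gives $\sum_j\sum_QN_j(Q)\le d$, so some member $j$ has

$$\sum_QN_j(Q)\le d/m.\tag{3}$$

If $n<\ell$, then $d<m$. This member has no jump and is $o(1)$-optimal, which proves the claim.

Now suppose $n\ge\ell$. Call a row of $Q$ a *cut row* if its interval of $t$ values contains a jump. There are at most $N_j(Q)$ cut rows, and each meets at most $(2r+1)2\ell\le6r\ell$ windows. The other rows form bands. On each band $G$, the output equals a single table entry $X$.

Let $\Psi_G$ sum the terms with windows in $G$, and let $c_G\le2$ be the number of cut rows bordering $G$. Replacing $X$ by $x^*$ on $G$ changes only $\Psi_G$ and the terms meeting those cut rows. Since $X$ is nearly optimal,

$$\Psi_G(X)\le\Psi_G(x^*)+6r\ell\kappa\,c_G+o(1).$$

We sum over bands, use $\sum_Gc_G\le2N_j(Q)$, and add the terms meeting cut rows. This gives

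$$\Psi_Q(F_j(y))\le\min\Psi_Q+18r\ell\kappa N_j(Q)+o(1).$$

At most $4rd/\ell$ terms belong to no $\Psi_Q$, and $\sum_Q\min\Psi_Q\le\min\Psi$. By (3), the gap per pixel is at most

$$4r\kappa/\ell+18r\kappa\ell/m+o(1)\le40r\kappa/\sqrt m+o(1).\qquad\blacksquare$$

### C. Proof of Proposition 1

Fix a side length $e\in\{1,2,4,\dots,L\}$. As $R$ ranges over the dyadic squares of side $e$, the vectors $\chi_a\mathbf 1_R/e$ form an orthonormal basis, once repetitions up to sign are removed. These are Walsh wavelet packet bases [18]. Let $\mathcal D$ be the union of the $k+1$ bases and put

$$K=\{h:|\langle h,\xi\rangle|\le1\text{ for all }\xi\in\mathcal D\}\subset[-1,1]^{L\times L}.$$

*Construction.* For a set $S$ of at most $m$ indices, let

$$K_S=\{h\in K:\langle h,\chi_a\rangle=0\text{ for }a\in S\}.$$

This polytope has dimension $L^2-|S|$. Let $K_S'$ consist of its points at which at least $L^2/2$ of the constraints from $\mathcal D$ are tight. It is a union of faces. Counting tight constraints as in [19], a face of dimension at most $m$ has at least $L^2-2m\ge L^2/2$ of them. So $K_S'$ contains every such face.

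The set $Z$ is a cubical complex of dimension $m$. To each of its faces, associate the set $S$ of coordinates identically equal to 1. Passing to a subface can only enlarge $S$, and hence shrink $K_S'$. By the extension fact in Appendix A, we can define $H$ on faces of increasing dimension so that each face maps into its $K_S'$. In particular, $z_a=1$ implies $\langle H(z),\chi_a\rangle=0$.

*Part (a).* For $h=H(z)$,

$$(k+1)\|h\|^2=\sum_{\xi\in\mathcal D}\langle h,\xi\rangle^2\ge L^2/2.$$

The $L^2$ numbers $\langle h,\chi_a\rangle^2$ have average $\|h\|^2$, which proves (a).

*Part (b).* Let $\alpha_R$ be the density of $A$ in a dyadic square $R$ of side $e$, and let $\partial_RA$ be the part of $\partial A$ inside $R$. Join each ordered pair of cells of $R$ by a path that runs first horizontally and then vertically. Every edge is used at most $e^3/2$ times. Counting the pairs separated by $A$ gives

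$$\sum_{i\in R}|\mathbf 1_A(i)-\alpha_R|=2\alpha_R(1-\alpha_R)e^2\le\tfrac e2|\partial_RA|.\tag{4}$$

For $e\ge2$, let $R'$ range over the four children of $R$. Since $h\in K$,

$$\Big|\sum_{R'}(\alpha_{R'}-\alpha_R)\sum_{i\in R'}h_i\chi_a(i)\Big|\le\frac e2\sum_{R'}|\alpha_{R'}-\alpha_R|\le\frac2e\sum_{i\in R}|\mathbf 1_A(i)-\alpha_R|\le|\partial_RA|.$$

Put $\alpha=|A|/L^2$. Telescoping over the $k$ scales yields

$$\Big|\sum_{i\in A}h_i\chi_a(i)-\alpha\langle h,\chi_a\rangle\Big|\le k|\partial A|.$$

If $z_a=1$, then $\langle h,\chi_a\rangle=0$. If $\alpha\le7/8$, then (4) gives $\alpha|\langle h,\chi_a\rangle|\le\alpha L\le2|\partial A|$. Either case proves (b). $\blacksquare$

### D. Proof of Proposition 2

*The circuit.* Give each cell $2k+1$ horizontal and $2k+1$ vertical wires, numbered $0,\dots,2k$ and continued into the adjacent cells. Wires with the same number are joined where they meet, and all other pairs cross. They therefore carry bits $a_0,\dots,a_{2k}$.

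One more wire follows the diagonal of cell $i$. It starts with $a_0$, adds $a_b$ modulo 2 whenever $i^b=1$, and ends at $o_i$. The output is $\sigma_i=(-1)^{a_0}\chi_a(i)$. Each cell is a $(2k+1)\times(2k+1)$ array of tiles taken from a fixed finite list.

*Planar clauses.* For binary variables, the constraints

$$\mathsf a+\mathsf c+\mathsf p=1,\qquad \mathsf b+\mathsf c+\mathsf q=1,\qquad \mathsf p+\mathsf q+\mathsf r=1$$

have exactly one solution for each $(\mathsf a,\mathsf b)$, and it has $\mathsf c=\mathrm{NOR}(\mathsf a,\mathsf b)$. Their incidence graph is a cycle with pendant vertices, so all terminals can lie on the outer face. Planar NOR circuits implement XOR, and three XOR gates implement a crossing [20].

Every tile thus becomes a plane graph of maximum degree three. Its vertices are one-in-three constraints, branch points or wire ends, and its edges are wires.

*The lattice drawing.* Draw each tile in a fixed patch of the honeycomb lattice, with matching ports. Magnify the drawing so that each honeycomb edge becomes a straight path of $100k$ steps in the triangular lattice $\mathbb Z+\mathbb Z\varpi$, where $\varpi=e^{2\pi\sqrt{-1}/3}$. Paths meet at $120^\circ$, so the resulting graph is induced. We make two local changes, described up to lattice symmetry, which keep it induced.

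- At a constraint vertex $0$ with arms in directions $1,\varpi,\varpi^2$, replace the site $\varpi$ by $1+\varpi$ and $1+2\varpi$. This creates the triangle $\{0,1,1+\varpi\}$, with one path leaving each corner.
- If a wire has odd length, modify the middle of one straight segment by replacing the sites $1,2$ with $1+\varpi,2+\varpi,3+\varpi$. This adds one step.

Values alternate along satisfied edge clauses, so every wire now enforces equality of its ends. This proves (a) and the size bound.

For (b), remove every cell touched by a violated clause. Each clause touches at most two cells. Every remaining cell carries a well-defined bit string, and adjacent remaining cells carry the same one.

For (c), a ball of radius $j\le k+1$ meets only segments incident to one honeycomb vertex. If it meets two of them or a triangle, it lies within $O(j)$ of that vertex. Truncating these segments gives the required union of clauses. $\blacksquare$

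### E. Proof of Theorem 2

Let $L=2^k$ be the least power of two with $L^2\ge4m$, and put $\phi(t)=\log(1+t^2)$. All constants below, and all requirements that $\theta$ be large, depend only on $\mu$.

*1) A brick with two states.* Let $v(t)=t^2/2+\mu\phi(t)$. Its derivative is odd and positive for $t>0$. Its second derivative has the sign of

$$t^4+(2-2\mu)t^2+1+2\mu.$$

Since $\mu>4$, this sign runs through $+,-,+$ on $t>0$. The equal-area construction gives $\Delta>0$ such that $v(t)-\Delta t$ has exactly two global minimizers $t_0<t_1$. Both have $v''>0$.

A *brick* is a $2\times2$ set of pixels. Let $w$ equal $\Delta/2$ on its top row and $-\Delta/2$ on its bottom row. For $u\in\mathbb R^4$, define

$$V(u)=\|u-w\|^2+\mu\sum_{\text{four edges }e}\phi(\nabla_eu)-\text{const},\qquad\min V=0.$$

A column with mean $\bar u$ and difference $t$ contributes $2\bar u^2+v(t)-\Delta t$, up to a constant. The horizontal edge terms vanish exactly when the two columns agree. So $V$ has exactly two minimizers, with rows $(t/2,-t/2)$ for $t\in\{t_0,t_1\}$. Its Hessian is positive definite at both.

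*2) A wall of bricks.* Tile the image by rows of bricks, shifting consecutive rows by one pixel. The bricks $q$ then form a triangular lattice. Give each brick a base level $\gamma\in\{1/4,1/2,3/4\}$ according to its left column modulo 3. Adjacent bricks get different levels, and the pattern fits the periodic grid because $12\mid n$.

Write $x=\gamma+u/\sqrt\theta$ and $y=\gamma+(w+w')/\sqrt\theta$. Then

$$\theta\Psi=\|u-w-w'\|^2+\mu\sum_e\phi(D_e+\nabla_eu),\qquad D_e=\sqrt\theta\,\nabla_e\gamma.$$

For an edge between two bricks, put

$$\omega_e(t)=\theta\mu\,[\phi(D_e+t)-\phi(D_e)-\phi'(D_e)t].$$

As $\theta\to\infty$, we have $\omega_e''\to-2\mu/(\nabla_e\gamma)^2<0$ uniformly on bounded intervals.

In even brick rows, call $t_0$ state 0 and $t_1$ state 1. In odd rows, exchange the names. Let $\nu_q$ be a fixed affine function of $u_q\in\mathbb R^4$, depending only on the row parity, that equals 0 and 1 at these two states.

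Up to a constant, $w'$ enters only through $-2\langle w',u\rangle$. Given parameters $b_q\in[-B,B]$, choose $w'$ to cancel the linear terms $\mu\phi'(D_e)\nabla_eu$ and to add $\theta^{-1}\sum_qb_q\nu_q(u_q)$. Its entries are $O(\theta^{-1/2})$. We obtain a continuous family $y(b)\in\Omega$ with $\theta^2\Psi=\text{const}(b)+\Phi$, where

$$\Phi(u)=\theta\sum_qV(u_q)+P(u),\qquad P(u)=\sum_e\omega_e(\nabla_eu)+\sum_qb_q\nu_q(u_q).$$

Let $u^s$ place every brick $q$ at its state $s_q$. Any function of two binary variables is affine in each of them, so

$$P(u^s)=\text{const}+\sum_{q\sim q'}J_{qq'}s_qs_{q'}+\sum_q(b_q+b_q^0)s_q,$$

with $b_q^0$ uniformly bounded.

For neighbors in the same brick row, the arguments of $\omega_e$ are $\pm(t-t')/2$. For neighbors in consecutive rows they are $\pm(t+t')/2$. Strict concavity and the exchange of names give $J_{qq'}\ge2\zeta$ in both cases, for a constant $\zeta>0$.

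Neither $\zeta$ nor the bound on $b^0$ depends on $B$. We fix a constant $B\ge\sup|b_q^0|+4\zeta+1$.

*3) Reduction to binary states.* Since $|\phi'|\le1$, clipping each $u_p$ to $[-U,U]$, with $U=\Delta/2+2\mu+1$, does not increase the energy. Clipping is continuous, so we assume all network outputs are clipped.

Around the two states of a brick, fix small closed balls $\mathcal B^0$ and $\mathcal B^1$ on which $V$ is strongly convex. Choose them so that $\nu_q\le1/4$ on $\mathcal B^0$ and $\nu_q\ge3/4$ on $\mathcal B^1$. Let $E(s)$ be the minimum of $\Phi$ over $\prod_q\mathcal B^{s_q}$.

Given $u$, set $s_q=1$ if $u_q\in\mathcal B^1$ and $s_q=0$ otherwise. Call a brick *stray* if it lies in neither ball, and let $N'$ count the stray bricks. Moving a stray brick to state 0 lowers $\theta V$ by at least $c\theta$ and changes $P$ by at most $C$. For large $\theta$, therefore,

$$\Phi(u)\ge E(s)+\zeta N'.\tag{5}$$

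To expand $E(s)$, start from $u^{(0)}=u^s$ and solve

$$\nabla V(u_q^{(j)})=-\theta^{-1}\nabla_qP(u^{(j-1)}),\qquad u_q^{(j)}\in\mathcal B^{s_q}.$$

The local inverses of $\nabla V$ are Lipschitz, and each brick has six neighbors. So this iteration is a contraction in the maximum norm, with

$$\|u^{(j)}-u^{(j-1)}\|_\infty\le(C/\theta)^j.$$

Its limit is a critical point of $\Phi$. It attains $E(s)$, because $\Phi$ is convex on the product of balls for large $\theta$.

Write $\Phi=\sum_q\Phi_q$, sharing each $\omega_e$ equally between its two bricks. All iterates lie within $C/\theta$ of $u^s$, where $\|\nabla\Phi_q\|\le C$. With $e_{q,j}=\Phi_q(u^{(j)})-\Phi_q(u^{(j-1)})$, we obtain

$$E(s)=P(u^s)+\sum_q\sum_{j\ge1}e_{q,j}(s;b),\qquad|e_{q,j}|\le(C/\theta)^j.\tag{6}$$

Each $e_{q,j}$ is continuous in $b$ and depends on $s$ only within distance $j+1$ of $q$.

*4) Linearizing the corrections.* Place $n_c$ copies of $\mathcal C$ in the brick lattice, each surrounded by an empty margin of width $2k+3$. For $n\ge Ck^2L$ we can take

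$$n_c\ge c\,d/(k^4L^2).\tag{7}$$

A *defect* of $s$ is a violated clause, or a site outside the copies with value 1. Let $N(s)$ count the defects.

Fix $q$ and $j\le k$, and apply Proposition 2(c) to the ball of radius $j+1$ around $q$. There are two cases for the resulting union of clauses.

- It is a tree. It then has two satisfying patterns, indicated by $s_{q'}$ and $1-s_{q'}$ for any one of its sites $q'$.
- It contains a triangle. It then has three satisfying patterns, indicated by the three variables of the triangle.

Extend each pattern by zero to the rest of the ball. Multiply its value of $e_{q,j}$ by its indicator, and sum over the patterns. This defines an affine function $\bar e_{q,j}(s)$. If the ball misses the copies, take the constant $e_{q,j}(0;b)$.

We always have $|e_{q,j}-\bar e_{q,j}|\le4(C/\theta)^j$. The difference vanishes unless there is a defect within distance $Cj$ of $q$. A given site or defect lies within that distance of only $O(j^2)$ bricks. Summing in (6) gives

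$$E(s)=\text{const}(b)+\sum_{q\sim q'}J_{qq'}s_qs_{q'}+\sum_q\big(b_q+b_q^0+\beta_q(b)\big)s_q+\mathcal R(s).\tag{8}$$

Here $\beta$ is continuous and, for large $\theta$,

$$|\beta_q|\le1,\qquad|\mathcal R(s)|\le\tfrac\zeta2N(s)+d(C/\theta)^k.$$

The last term accounts for all $j>k$.

Put $f_q=\zeta$ outside the copies. Inside them, let $f_q$ be $-\zeta$ times the number of clauses containing $q$. Define

$$E_0(s)=\sum_{q\sim q'}J_{qq'}s_qs_{q'}+\sum_qf_qs_q+\zeta\cdot\#\{\text{clauses}\}.$$

A clause contributes $\zeta(1-\sum s_q)+\sum J_{qq'}s_qs_{q'}$. This is zero if the clause is satisfied and at least $\zeta$ otherwise. The copies are induced subgraphs, so all remaining terms vanish when there is no defect. Hence $E_0(s)\ge\zeta N(s)$, and $E_0(s)=0$ when $N(s)=0$.

*5) Choosing the observation.* Fix an ensemble. For each member $j$ and each copy, read from $F_j(y(b))$ the soft outputs

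$$\tilde\sigma_i^j=\operatorname{clip}_{[-1,1]}\big(2-4\nu_{o_i}(u_{o_i})\big).$$

They are continuous in $b$ and equal $\sigma_i$ unless $o_i$ is stray.

Let $\varphi:[0,1]\to[0,1]$ be continuous, zero on $[0,1/\sqrt2]$ and one on $[3/4,1]$. For each copy, put

$$z_a=\varphi\Big(\max_jL^{-2}|\langle\tilde\sigma^j,\chi_a\rangle|\Big).$$

By Parseval's identity, each member has at most one normalized correlation above $1/\sqrt2$. Hence $z\in Z$. Let $h(b)$ equal $H(z)$ on the output sites of each copy, and zero elsewhere.

Set $\tau=\zeta/(52k)$. The continuous map

$$b\longmapsto f+2\tau h(b)-b^0-\beta(b)$$

sends the parameter cube into itself, so it has a fixed point. At this point, (8) becomes

$$E(s)=E_*+E_0(s)-\tau\sum_{\text{copies}}\langle h,\sigma\rangle+\mathcal R(s)\tag{9}$$

for all $s$, with $E_*$ independent of $s$. We use the observation $y(b)$.

*6) Comparing energies.* By Propositions 1(a) and 2(a), some defect-free $s$ has $\langle h,\sigma\rangle\ge L/\sqrt{2k+2}$ in every copy. Therefore

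$$\min\Phi\le E_*-\frac{\tau n_cL}{\sqrt{2k+2}}+d(C/\theta)^k.\tag{10}$$

Now take the output $u$ of any member, with binary state $s$. Remove the cells given by Proposition 2(b), together with the cells whose output brick is stray. In total, at most $2N(s)+N'$ cells are removed.

Suppose $g$ cells are removed from one copy. On each remaining component $A$, we have $\sigma=\tilde\sigma=\pm\chi_a$ for some $a$. If $|A|>\frac78L^2$, the normalized correlation exceeds $3/4$, so $z_a=1$. Proposition 1(b) therefore applies to every component.

Every boundary edge of a component ends in a removed cell, so $\sum_A|\partial A|\le4g$. It follows that

$$\langle h,\sigma\rangle\le4(k+2)g+g\le13kg.$$

Combining this with (5) and (9) gives

$$\Phi(u)\ge E_*+\tfrac\zeta2N(s)+\zeta N'-13k\tau\big(2N(s)+N'\big)-d(C/\theta)^k\ge E_*-d(C/\theta)^k.$$

By (7) and (10), every member has gap per pixel at least

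$$\theta^{-2}\big[c\,2^{-k}k^{-11/2}-2(C/\theta)^k\big].$$

For large $\theta$, the second term is at most half the first for all $k\ge1$. Since $2^k<4\sqrt m$ and $k=O(\log 2m)$, the theorem follows. $\blacksquare$

### F. Proof of Corollary 1

1) Theorem 1 gives the upper bound, and hence $\log(2m(\varepsilon))=O(\log(1/\varepsilon))$. Substituting this in Theorem 2 gives the lower bound.

2) Let $Y_T$ be the set of observations at which all $m$ iterates of stage $T$ have gap at least $\Gamma_m(n)$. These sets are compact and nonempty by the definition of $\Gamma_m(n)$. They are nested because the energies do not increase. So they have a common point.

3) The warm start, the networks and the prior projection of [1] are continuous. Each sequence of choices therefore defines a continuous map $\Omega\to\Omega$. There are at most $(Mt_{\max})^T$ such sequences, so $(Mt_{\max})^T\ge m(\varepsilon)$. Part 1 completes the proof. $\blacksquare$
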